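\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}

\title{Truthful Risk-Limiting Procurement of Independent Stochastic Resources with a Margin That Does Not Grow with the Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
System operators procure power subject to a limit on the probability of a shortfall, but the distributions needed to compute that probability are known only to the generators. We study auctions for this problem. There are $N$ risk-neutral generators with private costs and with independent outputs in $[0,1]$, whose distributions are private and arbitrary. Firm reserve capacity is available at a public price. The selected portfolio must cover a demand $D$ with probability at least $1-\eps$. For $\eps\le 0.15$, we give a deterministic, dominant strategy incentive compatible and individually rational auction that meets this constraint. Its portfolio costs no more than the cheapest one that meets the constraint for demand $D+O(\log(1/\eps))$. This margin depends on neither $N$ nor $D$, whereas ranking generators by fixed capacity credits needs a margin of order $\sqrt D$. Some margin is necessary. Without one, every reliable, deterministic, incentive compatible auction that meters only its winners loses a factor of at least $(N-\lceil D\rceil+1)/2$ in the worst case. If the benchmark is instead held to the risk limit $(1-\delta)\eps$, the best factor for such auctions tends to $1/\delta$ as $N$ grows.
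\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}

A power system that relies on wind and sun must commit to its suppliers before anyone knows what they will produce. Its operator answers to a reliability standard: the probability that supply falls short of demand must stay below a stated limit. \emph{Risk-limiting dispatch} \cite{VWB} makes this standard the basis of operation, and asks for the cheapest decisions that satisfy it.

The operator cannot check the standard without the distribution of each generator's output. That distribution depends on the site, the equipment and the forecasts of its owner, who may win a contract by overstating it. Tang and Jain \cite{TJ12} introduced \emph{stochastic resource auctions} with this difficulty in mind. In their auctions, generators bid distributions and are paid according to what they deliver. They showed how to select, in dominant strategies, the generators that maximize the expectation of a given function of output.

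A risk limit, however, is a hard constraint. Private information then determines which portfolios are feasible, and a small misreport can make an unsafe portfolio look safe. This leaves the motivating question unanswered. \emph{Can an auction enforce a risk limit at nearly the least cost when both costs and distributions are private?}

We show that it can when outputs are independent and bounded, firm reserve is on offer, and the risk limit $\eps$ is at most $0.15$. The price of the private information is at most that of $O(\log(1/\eps))$ extra units of demand, where one unit is the capacity of one generator. This holds however large the market is.

\subsubsection*{Literature Survey}
Payments contingent on performance were used by Porter et al.\ \cite{Porter} to allocate tasks to agents who may fail. Tang and Jain \cite{TJ12,TJ15} developed such payments for random power. Singhal, Mitridati and Romao \cite{SMR} recently gave an ex post incentive compatible two-stage market with reported distributions. These mechanisms optimize an expected value. Chance-constrained electricity markets \cite{Dvorkin} impose a risk limit but take the distributions as public. Capacity markets summarize each resource by a capacity credit; see \cite{LWBA}.

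The closest work concerns demand response. Ma et al.\ \cite{Ma16,Ma17} meet a reliability target in dominant strategies, with agents who either deliver one unit or fail. Meir, Ma and Robu \cite{Meir} apply VCG pricing to a menu of penalty contracts and bound the failure probability in terms of the winning bids. To our knowledge, none of these mechanisms has a worst-case guarantee against the cheapest reliable portfolio.

Several of our tools are standard. Reducing a chance constraint to mean and variance is common in algorithms with known distributions \cite{GR,De}. Our selection rule is a greedy rule in the tradition of Wolsey \cite{Wolsey}, with threshold payments as in \cite{LOS}. The link between truthfulness and convexity is classical \cite{Rochet,GnR,FK}. Our payments include a small multiple of the continuous ranked probability score \cite{MW,GnR}. The new ingredient is the potential function that the greedy rule decreases.

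Section \ref{sec:ps} states the problem. Section \ref{sec:nomargin} shows that, without a margin, deterministic auctions that meter only their winners lose a factor linear in the number of spare bidders. It also determines, as $N$ grows, what slack in the risk limit buys. Section \ref{sec:main} gives the main mechanism and its guarantee, Theorem \ref{thm:main}. The longer proofs are in the Appendix.

%--------------------------------------------------------------------
\section{Risk-Limiting Procurement: Problem Statement}\label{sec:ps}

There are $N$ risk-neutral generators. Generator $i$ has a private type $(c_i,F_i)$, where $c_i>0$ and $F_i$ is any cumulative distribution function on $[0,1]$. If selected, it incurs the cost $c_i$ and produces $X_i\sim F_i$. The outputs are independent. A generator that is not selected incurs no cost and produces nothing.

The auctioneer may also buy any number of \emph{reserve units}. These are not strategic. Each produces $1$ with certainty and has the public cost $\bar c>0$. A \emph{portfolio} $S$ is a finite set of generators and reserve units. Write $c(S)$ for its total cost and $X_S$ for its total output. For a demand $D>0$ and a risk limit $\eps\in(0,1)$, let
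\[
\OPT(D,\eps)=\min\{c(S):\ \Prob(X_S<D)\le\eps\}.
\]
Throughout, cost means this social cost, not the sum of the payments.

\begin{definition}
An \emph{auction} maps the bids $(\hat c_i,\hat F_i)$ to a portfolio $W$ of winners. It pays each generator an amount that depends on the bids and on the winners' outputs. The auction is
\begin{enumerate}
\item \emph{incentive compatible} if a truthful bid maximizes each generator's expected payoff, whatever the bids and the true types of the others;
\item \emph{individually rational} if a truthful bid always gives a nonnegative expected payoff;
\item \emph{reliable} if $\Prob(X_W<D)\le\eps$ whenever the bids are truthful.
\end{enumerate}
A reliable auction has \emph{margin} $K$ if $c(W)\le\OPT(D+K,\eps)$ whenever the bids are truthful.
\end{definition}

Thus, unless we say otherwise, auctions are deterministic and meter only their winners. Margin $K$ implies the additive bound $c(W)\le\OPT(D,\eps)+\bar c\lceil K\rceil$.

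Both of our mechanisms have the following form.

\begin{lemma}\label{lem:threshold}
Suppose that for each $i$ and each profile of the other bids there is a function $\tau_i$ such that:
\begin{enumerate}
\item $i$ wins if $\hat c_i<\tau_i(\hat F_i)$ and loses if $\hat c_i>\tau_i(\hat F_i)$;
\item a loser is paid nothing, and a winner is paid $t_i(\hat F_i,X_i)$, where $\E_{X\sim F}\,t_i(\hat F,X)\le\tau_i(F)$ for all $F,\hat F$, with equality if $\hat F=F$.
\end{enumerate}
Then the auction is incentive compatible and individually rational. If the inequality is strict for $\hat F\ne F$, every winning bid with a false distribution is strictly worse than the truthful bid.
\end{lemma}

\begin{proof}
The truthful bid earns $\max\{\tau_i(F_i)-c_i,0\}$. A losing bid earns $0$. A winning bid earns at most $\tau_i(F_i)-c_i$, and strictly less when the inequality is strict.
\end{proof}

%--------------------------------------------------------------------
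\section{Auctions without a Margin}\label{sec:nomargin}

\subsection{A Lower Bound}

A generator that rarely produces may be just enough to bring a portfolio within the risk limit. One observation of its output can hardly distinguish it from a generator that never produces. An auction that buys the first is therefore forced to buy many of the second.

\begin{theorem}\label{thm:lower}
Let $n=N-\lceil D\rceil\ge2$ and $\delta\in[0,1)$. Suppose that a reliable, incentive compatible auction satisfies $c(W)\le\alpha\OPT(\lceil D\rceil,(1-\delta)\eps)$ at all truthful profiles.\\
(i) Then
\[
\alpha\ge\frac{n+1-2\delta}{2+(n-3)\delta}.
\]
(ii) For $\delta=0$, the bound $\alpha\ge(n+1)/2$ also holds for the expected cost of a randomized auction, even one that observes a draw from every loser's distribution. Here we require that every portfolio it may select meets the risk limit, and that its payments are uniformly bounded.
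\end{theorem}

\noindent\textbf{Remarks.} Since $\OPT$ is nondecreasing in the demand, the bound also applies to the benchmark at any demand between $D$ and $\lceil D\rceil$. In particular, exact risk-limiting procurement cannot be implemented. Taking $D$ just above an integer shows that no margin $K<1$ is attainable for all $D$ and $N$.

\subsection{The Ratio Mechanism}

For $\delta>0$, the bound in (i) tends to $1/\delta$ as $N\to\infty$. One mechanism attains this factor for every $\delta$ at once.

Let $R(S)=\Prob(X_S<D)$, with costs and probabilities computed from the bids, and consider portfolios with at most $\lceil D\rceil$ reserve units. Select
\[
W\in\arg\min_{S:\,R(S)<\eps}\ \frac{c(S)}{\eps-R(S)}.
\]
Let $\Lambda_i$ be the minimum ratio among portfolios without $i$. For a winner $i$, choose $S\ni i$ to maximize $\Lambda_i(\eps-R(S))-c(S\setminus i)$. When its output is $X_i=y$, pay it
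\[
\Lambda_i\big[\eps-\Prob(X_{S\setminus i}<D-y)\big]-c(S\setminus i).
\]

\begin{theorem}\label{thm:ratio}
The ratio mechanism is reliable, incentive compatible and individually rational. At truthful bids, $c(W)\le\delta^{-1}\OPT(D,(1-\delta)\eps)$ for every $\delta\in(0,1)$.
\end{theorem}

Thus halving the benchmark's risk limit still leaves a factor that tends to two. We now show that slack in the demand is far more useful.

%--------------------------------------------------------------------
\section{The Risk-Limiting Greedy (RLG) Mechanism}\label{sec:main}

\subsection{Reduction to Mean and Variance}

Assume $\eps\le0.15$. Let $\bar\Phi$ be the standard normal tail function, and let $\bar\Phi(z_\eps)=\eps$. Fix a rational $z\in[z_\eps,z_\eps+1/N]$. Then $z\ge1$ and $z^2\le8\ln(1/\eps)$. We use the following form of Cram\'er's classical estimate (see \cite{Petrov}), and include its proof for completeness.

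\begin{lemma}\label{lem:normal}
There is an absolute integer constant $C_0$ such that every portfolio $S$, whose output has mean $m$ and standard deviation $s$, satisfies
\[
\Prob(X_S<m-zs-C_0z^2)\le\eps<\Prob(X_S<m-zs+C_0z^2).
\]
\end{lemma}

The dependable capacity of a portfolio is therefore close to $m-zs$. Because $s$ is a square root, the value of a variable generator depends on how many others are pooled with it.

\begin{example}
A \emph{merit order} rule gives each distribution a fixed positive credit, which may depend on $D$ and $\eps$. It buys in increasing order of cost per credit until the risk limit is met, with ties between types broken in a fixed way.

Fix $\eps$, let $\bar c=1$, and let $D$ be a large multiple of four. Take $3D$ generators whose outputs are fair coins, each of cost $\frac12-\frac{3z}{4\sqrt{2D}}$. By Lemma \ref{lem:normal}, covering a demand $d$ with coins takes $2d+z\sqrt{2d}+O(1)$ of them. Their cost is
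\[
D-\tfrac12z\sqrt{D/2}+O(1)\quad\text{if }d=D,
\qquad
\tfrac14D+\tfrac18z\sqrt{D/2}+O(1)\quad\text{if }d=D/4.
\]
A rule that ranks reserve units ahead of coins loses $\Omega(\sqrt D)$ in this market. A rule that ranks coins ahead loses $\Omega(\sqrt D)$ once we add $3D/4$ generators with certain output $1$ and negligible cost. So every merit order rule needs margin $\Omega(\sqrt D)$, even with truthful bids.
\end{example}

Set
\[
\bar D=D+C_0z^2,\qquad K=(2C_0+16)z^2,\qquad \eta=\frac1{2N}.
\]
Let $\cN$ consist of the generators and $\lceil D+K\rceil$ reserve units, in a fixed order. The mechanism computes all quantities from the bids, and we omit the hats where no confusion can arise. For $j\in\cN$, let $\mu_j$ be the mean of $F_j$, and let
\[
v_j=(1-\eta)\Var(F_j)+\eta\,\Gamma(F_j),\qquad \Gamma(F)=\int_0^1F(y)(1-F(y))\,dy .
\]
The term in $\Gamma$ serves only to make incentives strict. For independent $X,X'\sim F$, we have $\Gamma(F)=\frac12\E|X-X'|\ge\Var(F)$. Also $\Gamma(F)\le\E X$. Hence
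\begin{equation}\label{eq:vmu}
\Var(F_j)\le v_j\le\mu_j\le1 .
\end{equation}

A \emph{state} is a pair $b=(\mu,v)$ with $\sigma:=\sqrt v\ge6z$. Its \emph{gap} is
\[
G(b)=\bar D-\mu+z\sigma .
\]
A fractional portfolio $x\in[0,1]^{\cN}$ has cost $c(x)=\sum_jc_jx_j$ and state
\[
b(x)=\Big(\sum_j\mu_jx_j,\ \ 36z^2+\sum_jv_jx_j\Big).
\]
We identify sets with their indicator vectors. We write $G(x)$ for $G(b(x))$, and likewise for other functions of the state. By \eqref{eq:vmu}, buying more moves the state in a direction of the cone
\[
\cC=\{(m,w):0\le w\le m\}.
\]
In the direction $(m,w)\in\cC$, the gap falls at a rate between $\frac{11}{12}m$ and $m$.

\subsection{The Potential}

The mechanism will buy in rounds and never undo a purchase. The natural rule would buy the set with the least cost per unit of gap closed. That rule can start with the wrong kind of generator and forfeit the gains from pooling. We measure progress by a slightly different function.

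On the convex region $I=\{b:G(b)\ge0\}$ of states, define
\begin{equation}\label{eq:p}
u(b)=\frac z2+\sqrt{\frac{z^2}4+\bar D-\mu+v},\qquad
p(b)=\Big(1+\frac z{u(b)}\Big)G(b).
\end{equation}
Here $u(b)$ is the value that $\sigma$ would reach if the gap were closed in the riskiest direction, $(1,1)$. We write $p_\mu$ and $p_v$ for the partial derivatives of $p$.

\begin{proposition}\label{prop:p}
(i) On $I$, we have $1\le-p_\mu\le\frac76$ and $0<p_v\le\frac1{10}$. The derivative of $p$ in a direction $(m,w)\in\cC$ is at most $-\frac{11}{12}m$.\\
(ii) The function $p$ is concave on $I$.\\
(iii) Let $b,b'$ be states with $b'-b\in\cC$ and $G(b')>0$. If $o\in\cC$ and $G(b+o)=0$, then
\[
G\Big(b'+\frac{p(b')}{p(b)}\,o\Big)\le0 .
\]
\end{proposition}

Part (iii) is the reason for \eqref{eq:p}. When a purchase reduces $p$ by some factor, \emph{every} way of closing the gap can be scaled down by that factor, whatever its variance.

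We must also extend $p$ to states with a negative gap. Setting it to zero there would make a generator's threshold nonconvex in its distribution, which no payment could support. We use a lower envelope of quadratic penalties. For $\beta=(\mu_\beta,v_\beta)\in I$ and any state $b$, let
\begin{equation}\label{eq:P}
Q_\beta(b)=p(\beta)+\nabla p(\beta)\cdot(b-\beta)+\tfrac12p_v(\beta)(\mu-\mu_\beta)^2,
\qquad
P(b)=\inf_{\beta\in I}Q_\beta(b).
\end{equation}

\begin{proposition}\label{prop:P}
The infimum in \eqref{eq:P} is attained at a point $\beta(b)$, as follows.\\
(i) If $b\in I$, then $\beta(b)=b$ and $P(b)=p(b)$.\\
(ii) If $G(b)<0$, then $\beta(b)=(\bar D+zr,r^2)$ for some $r>\sigma$. With $e=\mu-\bar D-zr$, we have
\begin{equation}\label{eq:ext}
0<e\le\frac{8r}{5z},\qquad r^2-v\le zre+\frac{e^2}2,\qquad -\frac74z^2e\le P(b)<0 .
\end{equation}
Moreover, $\beta(\cdot)$ is bounded on bounded sets, and $P$ is continuous.
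\end{proposition}

\subsection{Winners and Payments}

Start with $A=\emptyset$ and repeat the following round.
\begin{enumerate}
\item Among the nonzero $x\in[0,1]^{\cN}$ that vanish on $A$, maximize
\[
\frac{P(A)-P(A+x)}{c(x)} .
\]
Call the maximum $1/\lambda$, and let $x$ be the lexicographically largest maximizer.
\item Replace $A$ by $A\cup\operatorname{supp}(x)$. If $G(A+x)\le0$ held before this replacement, stop and output $W=A$.
\end{enumerate}

To pay generator $i$, run this procedure with $x_i=0$ imposed. Let $A_k$ be the set at the start of its $k$th round, and let $\lambda_k$ be the value of $\lambda$ in that round. When $i$ has distribution $F$, define
\begin{equation}\label{eq:tau}
\tau_i(F)=\sup_{k,\,x}\ \frac{\lambda_k\,[P(A_k)-P(A_k+x)]-c(x_{-i})}{x_i}.
\end{equation}
Here $x\in[0,1]^{\cN}$ vanishes on $A_k$ and has $x_i>0$, and $x_{-i}$ is $x$ with its $i$th coordinate set to zero.

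If $P(A_k+x)$ is replaced by $Q_\beta(A_k+x)$ for a fixed $\beta$, the quotient takes the form
\begin{equation}\label{eq:piece}
a_0+a_1\mu_i-a_2(v_i+\xi\mu_i^2),\qquad \xi=x_i/2,
\end{equation}
with coefficients that do not depend on $F$. Collect the vectors $(a_0,a_1,a_2,\xi)$ that arise from all $k$, all $x$, and all $\beta$ that equal $\beta(A_k+x)$ for some distribution of $i$. Let the \emph{menu} $\cT_i$ be the closure of this set.

A winner who bids $\hat F$, with mean $\hat\mu$, is assigned a vector of $\cT_i$ that maximizes \eqref{eq:piece} at $\hat F$. For an output $X$, it is paid
\begin{equation}\label{eq:pay}
t_i(\hat F,X)=a_0+a_1X-a_2\,\ell(X),
\end{equation}
where
\[
\ell(X)=(1-\eta)(X-\hat\mu)^2+\xi(2\hat\mu X-\hat\mu^2)+\eta\int_0^1\big(\hat F(y)-\mathbf 1\{X\le y\}\big)^2dy .
\]
Losers are paid nothing.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:ps}, for every $N$, $D$, $\bar c$ and $\eps\le0.15$, the RLG mechanism is well defined and has the following properties.\\
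(i) It is incentive compatible and individually rational. Every winning bid with a false distribution is strictly worse than the truthful bid. A winner's payment is nondecreasing in its output, with slope at most $2\bar c$.\\
(ii) If the winners report their distributions truthfully, then $\Prob(X_W<D)\le\eps$.\\
(iii) At truthful bids,
\[
c(W)\le\OPT(D+K,\eps),\qquad K\le C\ln(1/\eps),
\]
where $C$ is an absolute constant.\\
(iv) For rational data and finitely supported distributions, the winners and their contracts can be computed exactly in time polynomial in $D$ and the length of the input.
\end{theorem}

\noindent\textbf{Remarks.} 1. For fixed $\eps$, Theorem \ref{thm:lower} shows that the margin is optimal up to a constant factor. We do not know whether it must grow as $\eps\to0$. We have not optimized the constants.\\
2. By (i) and (ii), the risk limit holds at every Nash equilibrium. Tang and Jain \cite{TJ12} single out the true distribution by keeping the objective secret until the bids are in. Here the rules are public, and the strict incentive applies to the winners.\\
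3. A generator's payment does not depend on the other generators' outputs. It also cannot gain by curtailing its own.

%--------------------------------------------------------------------
\section{Conclusion}

We have studied procurement under a hard limit on the shortfall probability, with private costs and private distributions. The exact optimum cannot be implemented in dominant strategies by a deterministic auction that meters only its winners. Nevertheless, for independent bounded outputs, with reserve available and $\eps\le0.15$, the RLG mechanism enforces the limit and does as well as a fully informed operator who must serve $O(\log(1/\eps))$ more units of demand.

Two questions remain open. One is whether a margin independent of $\eps$ is possible. The other is what can be achieved under a common weather shock or with transmission constraints, where the two numbers $\mu$ and $v$ no longer describe a portfolio.

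%--------------------------------------------------------------------
\appendix

\section*{Proof of Theorem \ref{thm:lower}}

\begin{proof}
(i) If $\alpha\delta\ge1$, there is nothing to prove, since the claimed bound is at most $1/\delta$. Otherwise, choose $\rho\in(\delta,1)$, $\zeta>0$, $H>\alpha(1+\zeta)$ and $\gamma\in(0,1)$ with
\begin{equation}\label{eq:mix}
\rho H+(1-\rho)\gamma<1 .
\end{equation}
Choose the unit of money so that $\bar c>\alpha(1+\zeta)$.

There are $\lceil D\rceil$ \emph{base} generators of total cost $\zeta$. All but one produce $1$ with certainty. The last produces $0$ with probability
\[
\eps'=\min\{1,\ (1-\delta)\eps/(1-\rho)\}>\eps,
\]
and produces $1$ otherwise. The other $n$ generators are \emph{candidates}, of three possible types:
\begin{itemize}
\item \emph{useful}: cost $1$, and output $1$ with probability $\rho$ and $0$ otherwise;
\item \emph{useless}: cost $\gamma$ and output $0$;
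\item \emph{firm}: cost $H$ and output $1$.
\end{itemize}
If some candidate is useful, the benchmark is at most $1+\zeta$. The auction then buys no reserve unit and no firm candidate. To be reliable, it must buy a useful candidate.

Let $\theta^J$ be the profile in which the candidates in $J$ are useful and the others are useless. At $\theta^{\{i,j\}}$, one of $i$ and $j$ wins, say $i$. We claim that $i$ also wins at $\theta^{\{j\}}$.

Suppose not. With the others fixed, $i$ then loses both when it bids useless and when it bids firm. A loser's payoff does not depend on its type, so incentive compatibility makes the expected payments for these two bids equal. Call their value $\omega$. Let $t_0$ and $t_1$ be the expected payments for the useful bid when $X_i=0$ and $X_i=1$. Incentive compatibility for the three types gives
\[
t_0-\gamma\le\omega,\qquad t_1-H\le\omega,\qquad \rho t_1+(1-\rho)t_0-1\ge\omega .
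\]
These inequalities contradict \eqref{eq:mix}, which proves the claim.

Each of the $\binom n2$ pairs thus yields a useless winner at one of the $n$ profiles $\theta^{\{j\}}$. Some such profile has at least $(n-1)/2$ useless winners, in addition to $j$. Therefore
\[
\alpha(1+\zeta)\ge1+\gamma(n-1)/2 .
\]
Let $\zeta\to0$, $H\to\alpha$, $\rho\to\delta$ and $\gamma\to(1-\alpha\delta)/(1-\delta)$, and solve for $\alpha$. (This limit for $\gamma$ is at most $1$, because the last display forces $\alpha\ge1$.)

(ii) Use the same profiles, with $\delta=0$ and any $\rho,\gamma\in(0,1)$. Let $B$ bound the absolute value of the payments, and let $w_i(\theta)$ be the probability that $i$ wins. When $J\ne\emptyset$, a reserve unit is bought at $\theta^J$ with probability at most $\nu=\alpha(1+\zeta)/\bar c$. Hence
\[
w_j(\theta^{\{j\}})\ge1-\nu,\qquad w_i(\theta^{\{i,j\}})+w_j(\theta^{\{i,j\}})\ge1-\nu .
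\]
For any bid, the expected payments of the useful and useless types differ by at most $2\rho B$. Adding the incentive constraints between these two types gives
\[
(1-\gamma)\big[w_i(\theta^{\{i,j\}})-w_i(\theta^{\{j\}})\big]\le4\rho B .
\]
Averaging the expected cost over the profiles $\theta^{\{j\}}$, we obtain
\[
\alpha(1+\zeta)\ge1-\nu+\gamma\,\frac{n-1}2\Big(1-\nu-\frac{8\rho B}{1-\gamma}\Big).
\]
First let $\rho\to0$. Then let $\gamma\to1$ and $\zeta\to0$, and shrink the unit of money so that $\nu\to0$.
\end{proof}

\section*{Proof of Theorem \ref{thm:ratio}}

\begin{proof}
Reliability is immediate. Let
\[
\tau_i(F)=\max_{S\ni i}\big[\Lambda_i(\eps-R(S))-c(S\setminus i)\big],
\]
where $R$ uses $F$ for $i$ and the bids for the others. If $\hat c_i<\tau_i(\hat F_i)$, some $S\ni i$ has $0<c(S)<\Lambda_i(\eps-R(S))$, so $i$ wins. If $i$ wins, the ratio of $W$ is at most $\Lambda_i$, so $\hat c_i\le\tau_i(\hat F_i)$.

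The expected payment under $F$ is one of the terms in the maximum defining $\tau_i(F)$. It is the largest term when $\hat F_i=F$. Thus Lemma \ref{lem:threshold} applies. Finally,
\[
\frac{c(W)}{\eps}\le\frac{c(W)}{\eps-R(W)}\le\frac{\OPT(D,(1-\delta)\eps)}{\delta\eps}.\qedhere
\]
\end{proof}

\section*{Proof of Lemma \ref{lem:normal}}

\begin{proof}
Since $(z-z_\eps)s\le1$, it suffices to treat $z=z_\eps$ and then increase $C_0$ by one. Let $Y=m-X_S$. We need
\[
\Prob(Y>zs+C_0z^2)\le\bar\Phi(z)<\Prob(Y>zs-C_0z^2).
\]
Let $L$ be a large absolute constant, fixed below.

Suppose first that $s>Lz$. Let $\psi(\theta)=\ln\E e^{\theta Y}$. Under any exponential tilt, the summands of $Y$ remain independent, and each lies in an interval of length one. Their third absolute central moments therefore sum to at most $\psi''$. In particular, $|\psi'''|\le\psi''$, so $s^2e^{-\theta}\le\psi''(\theta)\le s^2e^{\theta}$ for $\theta\ge0$. For $t\in[z/2,2z]$ and $\theta=t/s\le1$, it follows that
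\[
\psi'(\theta)=ts+O(t^2),\quad
\theta\psi'(\theta)-\psi(\theta)=\frac{t^2}2+O\Big(\frac{t^3}s\Big),\quad
y:=\theta\sqrt{\psi''(\theta)}=te^{O(t/s)} .
\]
Let $Z$ be $Y$ standardized under the tilted law. Then
\[
\Prob(Y>\psi'(\theta))=e^{\psi(\theta)-\theta\psi'(\theta)}\,\E_\theta\big[e^{-yZ}\mathbf 1\{Z>0\}\big].
\]
The integrand has total variation $2$. By the Berry--Esseen theorem \cite{Petrov}, the expectation is $M(y)+O(1/s)$, where
\[
M(y)=e^{y^2/2}\bar\Phi(y)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-yw-w^2/2}\,dw .
\]
The function $M$ decreases and $yM(y)$ increases. Hence $M(y)=M(t)e^{O(t/s)}$ and $M(t)=\Omega(1/t)$. For all sufficiently large $L$, we conclude that
\[
\big|\ln\Prob(Y>\psi'(\theta))-\ln\bar\Phi(t)\big|\le C_1z^3/s ,
\]
with $C_1$ independent of $L$.

Take also $L\ge6C_1$, and choose $t=z\pm3C_1z^2/s$. These points lie in $[z/2,2z]$, where $-(\ln\bar\Phi)'(t)\ge t\ge z/2$. So the probability is below $\bar\Phi(z)$ for the plus sign and above it for the minus sign. In both cases $\psi'(\theta)=zs+O(z^2)$, as required.

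Now suppose that $s\le Lz$. Since $\ln(1/\bar\Phi(z))=O(z^2)$, Bernstein's inequality gives $\Prob(Y>C_0z^2)\le\bar\Phi(z)$ for a large enough $C_0$. Cantelli's inequality gives $\Prob(Y\ge-s)\ge\frac12>\bar\Phi(z)$, and $zs-C_0z^2<-s$ when $C_0>2L$.
\end{proof}

\section*{Proof of Proposition \ref{prop:p}}

\begin{proof}
Put
\[
q=\bar D-\mu+v=u^2-zu,\qquad \kappa=1+\frac zu,\qquad h=-\frac{d\kappa}{dq}=\frac z{u^2(2u-z)} .
\]
For $r>0$, define the affine function of the state
\begin{equation}\label{eq:Gr}
G_r=\bar D-\mu+\frac z2\Big(r+\frac vr\Big)=G+\frac{z(r-\sigma)^2}{2r}.
\end{equation}
Direct substitution gives
\begin{equation}\label{eq:factor}
G=(u-\sigma)(u+\sigma-z),\qquad G\le G_u=\frac{(u^2-\sigma^2)(2u-z)}{2u}.
\end{equation}
In particular, $u\ge\sigma\ge6z$ on $I$.

(i) By \eqref{eq:factor}, $0\le Gh<z/(2u)$. The claims follow from $1<\kappa\le\frac76$ and
\[
-p_\mu=\kappa-Gh,\qquad p_v=\frac{\kappa z}{2\sigma}-Gh,\qquad p_\mu+p_v=-\kappa\Big(1-\frac z{2\sigma}\Big),
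\]
because $\cC$ is generated by $(1,0)$ and $(1,1)$.

(ii) Use the affine coordinates $(q,v)$, in which $p=\kappa(q)(q-v+z\sqrt v)$. In these coordinates,
\[
\partial_{vv}p=-\frac{\kappa z}{4\sigma^3},\qquad
\partial_{qv}p=h\Big(1-\frac z{2\sigma}\Big),\qquad
\partial_{qq}p=-2h\Big[1-\frac{G\,(3u-z)}{u(2u-z)^2}\Big].
\]
By \eqref{eq:factor} and $3u-z\le2(2u-z)$, the last fraction is at most $1-\sigma^2/u^2$. So $\partial_{qq}p\le-2h\sigma^2/u^2$, and
\[
\partial_{qq}p\ \partial_{vv}p\ \ge\ \frac{hz}{2u^2\sigma}\ \ge\ \frac{hz}{2u^3}
=h^2\Big(1-\frac z{2u}\Big)\ \ge\ (\partial_{qv}p)^2 .
\]
The Hessian is negative semidefinite.

(iii) Since $G(b)\ge G(b')>0$, we have $o\ne0$. For any state $a$ with $G(a)>0$, let $t(a)$ be the unique positive number with $G(a+t(a)o)=0$. We show that $p/t$ is nondecreasing in the directions $(1,0)$ and $(1,1)$. The gap stays positive along a path from $b$ to $b'$ in these two directions. As $t(b)=1$, this gives $t(b')\le p(b')/p(b)$, which is the claim.

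All quantities below are evaluated at $a$. Let $r^2$ be the second coordinate of $a+to$. At that point $q=r^2-zr$, and $q$ does not increase along $\cC$. Hence $\sigma\le r\le u$.

The affine function $G_r$ is tangent to $G$ at $a+to$ and vanishes there, so $G_r(a)=-t\,\nabla G_r\cdot o$. By implicit differentiation, the derivative of $\ln t$ in a direction $d$ is $\nabla G_r\cdot d/G_r(a)$, where $\nabla G_r=(-1,z/(2r))$.

In the direction $(1,0)$, the derivative of $\ln(p/t)$ is $h/\kappa-(1/G-1/G_r)$. By \eqref{eq:Gr}, $G_r\le G_u$. Using \eqref{eq:factor} and $\sigma\ge z$,
\[
\frac1G-\frac1{G_u}=\frac z{(u+\sigma-z)(u+\sigma)(2u-z)}\le\frac z{u(u+z)(2u-z)}=\frac h\kappa .
\]
So this derivative is nonnegative.

In the direction $(1,1)$, the derivative of $\ln(p/t)$, multiplied by $GG_r$, equals
\[
\Big(1-\frac z{2r}\Big)G-\Big(1-\frac z{2\sigma}\Big)G_r
\ \ge\ \frac{z(r-\sigma)}{2r\sigma}\,\big[G-\sigma(r-\sigma)\big].
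\]
This is nonnegative, because $G\ge(u-\sigma)\sigma$ by \eqref{eq:factor}.
\end{proof}

\section*{Proof of Proposition \ref{prop:P}}

\begin{proof}
Since $p$ is concave and $p_v>0$, we have $Q_\beta\ge p$ on $I$, with equality at $\beta$. This proves (i).

Let $G(b)<0$. Every $Q_\beta$ is affine in the coordinates $(\mu,v+\mu^2/2)$. Take $\beta$ with $G(\beta)>0$, and join it to $b$ by a segment in these coordinates. The function $v$ is concave along the segment, so the segment consists of states. It contains a point $\beta'$ with $G(\beta')=0$. The affine function $Q_\beta-Q_{\beta'}$ is nonpositive at $\beta$ and nonnegative at $\beta'$, and hence nonnegative at $b$.

It therefore suffices to consider the points $\beta=(\bar D+zr,r^2)$ with $r\ge6z$. For such a point, put $e=\mu-\bar D-zr$ and $Y=r^2-v-e^2/2$. Then
\begin{equation}\label{eq:Qr}
Q_\beta(b)=\Big(1+\frac zr\Big)\Big(G_r(b)+\frac{ze^2}{4r}\Big)=-\Big(1+\frac zr\Big)\Big(e+\frac{zY}{2r}\Big).
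\end{equation}
This tends to infinity with $r$. It is negative at $r=(\mu-\bar D)/z>\sigma$, where $e=0$. So it has a negative minimum. Let $r$ be the smallest minimizer.

The derivative of \eqref{eq:Qr} with respect to $r$ is
\[
\frac z{2r^2}\Big[\Big(1+\frac{2z}r\Big)Y-(zr+z^2-2)\,e\Big],
\]
and it is nonnegative at the minimizer. If $Y\le0$, this would force $e\le0$, and \eqref{eq:Qr} would be nonnegative. Hence $Y>0$ and $r>\sigma\ge6z$. The minimizer is thus interior, and the derivative vanishes. It follows that $e>0$ and
\[
\tfrac58zre\le Y=\frac{zr+z^2-2}{1+2z/r}\,e\le zre .
\]
For the lower bound we used $zr+z^2-2\ge\frac56zr$ and $1+2z/r\le\frac43$.

The lower bound and $Y\le r^2$ give the first claim in \eqref{eq:ext}. The upper bound is the second claim. With \eqref{eq:Qr}, it also gives
\[
-P(b)\le\tfrac76(1+z^2/2)\,e\le\tfrac74z^2e .
\]

Finally, $e>0$ implies $zr<\mu-\bar D$, so $\beta(\cdot)$ is bounded on bounded sets. Locally, $P$ is then the minimum of a jointly continuous function over a fixed compact set, and so it is continuous.
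\end{proof}

\section*{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Step 1: The rounds are well defined.} Consider a round that starts from a set $A$ with $G(A)>0$, as the first round does. Buying all remaining reserve units makes $G$, and hence $P$, negative. So some $x$ has a positive ratio.

If $\|x\|_1<\min\{1,G(A)\}$, scale $x$ up to that norm. The state stays in $I$, and by concavity the ratio does not decrease. The maximum is therefore attained. We have
\begin{equation}\label{eq:opt}
c(y)+\lambda P(A+y)\ge\lambda P(A)
\end{equation}
for every $y\in[0,1]^{\cN}$ that vanishes on $A$. The vectors that give equality form a compact set, and the chosen $x$ is its lexicographically largest element. Differentiating \eqref{eq:opt} at $y=0$ and using Proposition \ref{prop:p}(i) gives
\begin{equation}\label{eq:price}
c_j\ge\tfrac{11}{12}\lambda\mu_j\qquad(j\notin A).
\end{equation}
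Some reserve unit lies outside $A$, so $\lambda\le\frac{12}{11}\bar c$.

Suppose that $G(A+x)>0$ and $0<x_j<1$. As a function of $y_j$ near $x_j$, the left side of \eqref{eq:opt} is concave and has an interior minimum. It is therefore locally constant. We could then increase $x_j$, contrary to the choice of $x$. So in every round but the last, $x$ is the indicator of a nonempty set, and the next round again starts with a positive gap. There are at most $|\cN|$ rounds.

In the last round, $x$ has at most two fractional coordinates. Otherwise, some nonzero direction supported on three of them leaves the state unchanged. By optimality it leaves the cost unchanged too, and one of its two signs increases $x$ lexicographically.

\emph{Step 2: Incentives.} Fix the bids of the generators other than $i$. As long as the chosen vectors have $x_i=0$, the actual run coincides with the run in which $x_i=0$ is imposed.

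If $i$ loses, the runs coincide throughout, and \eqref{eq:opt} gives $\hat c_i\ge\tau_i(\hat F_i)$. If $i$ is selected in round $k$, that round starts from $A_k$ and has $\lambda\le\lambda_k$. Then $c(x)\le\lambda_k[P(A_k)-P(A_k+x)]$, so $\hat c_i\le\tau_i(\hat F_i)$. This is the first condition of Lemma \ref{lem:threshold}.

Let $d$ be the first coordinate of $b(A_k+x_{-i})$ minus $\mu_\beta$. Expanding \eqref{eq:P} gives the coefficients in \eqref{eq:piece}:
\begin{gather*}
a_0=\frac{\lambda_k[P(A_k)-Q_\beta(A_k+x_{-i})]-c(x_{-i})}{x_i},\\
a_1=\lambda_k\big[-p_\mu(\beta)-d\,p_v(\beta)\big],\qquad a_2=\lambda_k\,p_v(\beta).
\end{gather*}
Since $Q_\beta\ge P$, inequality \eqref{eq:opt} for the run without $i$ shows that $a_0\le0$.

The points $\beta$ used in the menu lie in a compact subset of $I$, so $a_2$ is bounded away from zero. For these points, $-1\le d\le e$, where $e$ is as in Proposition \ref{prop:P}(ii), and $e=0$ in case (i). In both cases
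\[
-p_\mu(\beta)\ge(e+2)\,p_v(\beta).
\]
In case (i), this follows from Proposition \ref{prop:p}(i). In case (ii), $-p_\mu/p_v=2r/z\ge\frac{8r}{5z}+\frac{12}5$. Consequently,
\begin{equation}\label{eq:slope}
a_1-2a_2\ge0,\qquad a_1+2a_2\le\lambda_k\big(\tfrac76+\tfrac3{10}\big)\le2\bar c .
\end{equation}

Thus on the closed set $\cT_i$ we have $a_0\le0$, $a_2>0$ and $0\le\xi\le\frac12$, and $a_1,a_2$ are bounded. Hence \eqref{eq:piece} attains its maximum over $\cT_i$ for every $F$. That maximum is $\tau_i(F)$, because $Q_\beta\ge P$ with equality at $\beta=\beta(A_k+x)$.

Let $X\sim F$, and let $\mu_i,v_i$ be the parameters of $F$. Then
\[
\E\,\ell(X)=v_i+\xi\mu_i^2+(1-\eta-\xi)(\mu_i-\hat\mu)^2+\eta\int_0^1\big(\hat F(y)-F(y)\big)^2dy .
\]
As $1-\eta-\xi\ge0$, we get
\[
\E\,t_i(\hat F,X)\le\tau_i(F)-a_2\eta\int_0^1\big(\hat F(y)-F(y)\big)^2dy,
\]
with equality when $\hat F=F$. Lemma \ref{lem:threshold} applies in its strict form.

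Almost everywhere,
\[
\ell'(X)=2(1-\eta)(X-\hat\mu)+2\xi\hat\mu+\eta(2\hat F(X)-1)\in[-2,2].
\]
By \eqref{eq:slope}, the slope of the payment lies in $[0,2\bar c]$. This proves (i).

\emph{Step 3: Reliability.} Rounding up does not increase the gap, so $G(W)\le0$. Let $m$ and $s$ be the mean and standard deviation of $X_W$. By \eqref{eq:vmu}, $m-zs\ge\bar D=D+C_0z^2$. Lemma \ref{lem:normal} gives (ii).

\emph{Step 4: The rounds before the last lose nothing.} Let $V(A)$ be the least cost of a vector $y\in[0,1]^{\cN}$ that vanishes on $A$ and has $G(A+y)\le0$. Costs are positive, so an optimal $y$ has $G(A+y)=0$. By \eqref{eq:opt}, in every round,
\begin{equation}\label{eq:V}
V(A)=c(y)\ge\lambda P(A).
\end{equation}

Suppose that a round other than the last buys the set $T$. Split $y=y'+y''$, with $y'$ supported on $T$ and $y''$ supported off $T$. Put $b=b(A+y')$, $b'=b(A\cup T)$ and $\theta=p(b')/p(b)$. Then $b'-b\in\cC$ and $0<\theta\le1$.

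Apply Proposition \ref{prop:p}(iii), with $o$ the change of state due to $y''$. It shows that $\theta y''$ closes the gap of $A\cup T$. Hence $V(A\cup T)\le\theta c(y'')$. By \eqref{eq:V} and \eqref{eq:opt},
\begin{align*}
c(y)-\theta c(y'')&=(1-\theta)\,c(y)+\theta\,c(y')\\
&\ge(1-\theta)\lambda P(A)+\theta\lambda\,[P(A)-p(b)]\\
&=\lambda\,[P(A)-p(b')]=c(T).
\end{align*}
Thus $c(T)+V(A\cup T)\le V(A)$.

From now on, $A$, $x$ and $\lambda$ refer to the last round, with $A$ the set at its start. Summing over the earlier rounds gives
\begin{equation}\label{eq:inv}
c(A)+V(A)\le V(\emptyset).
\end{equation}

\emph{Step 5: The last round overshoots little.} We claim that
\begin{equation}\label{eq:over}
P(A+x)\ge-\tfrac{21}4z^2 .
\end{equation}
This is clear if $G(A+x)=0$. Otherwise, let $\beta$, $r$ and $e$ be given by Proposition \ref{prop:P}(ii) at $b(A+x)$. By \eqref{eq:ext}, it suffices to show that $e\le3$.

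Let $G>0$ and $\sigma$ denote the values at $A$. Put
\[
\Delta=r-\sigma>0,\qquad M=G+z\Delta,\qquad \kappa=1+z/r .
\]
Then $\sum_j\mu_jx_j=M+e$. Consider
\[
f(t)=t\,c(x)/\lambda+Q_\beta(A+tx),\qquad 0\le t\le1 .
\]
This is a quadratic with leading coefficient $\kappa z(M+e)^2/(4r)$. By \eqref{eq:opt}, $f(t)\ge P(A)=f(1)$. Hence $f'(1)\le0$, and $f(0)$ is at least $f(1)$ plus the leading coefficient. Using \eqref{eq:Qr}, \eqref{eq:Gr} and $P(A)\ge G$, we get
\[
\kappa\Big(G+\frac{z\Delta^2}{2r}+\frac{zM^2}{4r}\Big)\ge G+\frac{\kappa z(M+e)^2}{4r}.
\]
Since $\kappa-1=z/r$ and $\kappa\ge1$, this implies $e(2M+e)\le4G+2\Delta^2$, that is,
\begin{equation}\label{eq:o1}
eG+ze\Delta+\tfrac12e^2\le2G+\Delta^2 .
\end{equation}

By \eqref{eq:vmu}, the second coordinate of $b(A+x)$ is at most $\sigma^2+M+e$. The middle inequality in \eqref{eq:ext} therefore gives
\begin{equation}\label{eq:o2}
\Delta^2+2\sigma\Delta\le G+z\Delta+e+ze(\sigma+\Delta)+\tfrac12e^2 .
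\end{equation}
Suppose that $e>3$. Then \eqref{eq:o1} implies $\Delta>ze\ge e$. Adding \eqref{eq:o1} and \eqref{eq:o2} gives
\[
(e-3)\,G\le z\Delta+e+\sigma(ze-2\Delta)\le(z+1-\sigma)\Delta<0 .
\]
This contradiction proves \eqref{eq:over}.

\emph{Step 6: The cost of the winners.} Let $\beta=\beta(A+x)$, and take $e=0$ if $G(A+x)=0$. The vector $x$ minimizes the smooth function $c(y)+\lambda Q_\beta(A+y)$. At a fractional coordinate $j$, the first-order condition gives
\[
c_j=\lambda\big[-p_\mu(\beta)\mu_j-p_v(\beta)(v_j+e\mu_j)\big]\le\tfrac76\lambda .
\]
So rounding up costs at most $\frac73\lambda$. By \eqref{eq:V} and \eqref{eq:over},
\[
c(x)=\lambda[P(A)-P(A+x)]\le V(A)+\tfrac{21}4\lambda z^2 .
\]
Together with \eqref{eq:inv} and $z\ge1$, this gives
\begin{equation}\label{eq:cW}
c(W)\le V(\emptyset)+\tfrac{91}{12}\lambda z^2 .
\end{equation}

Let $O$ attain $\OPT(D+K,\eps)$. It uses at most $\lceil D+K\rceil$ reserve units, so we may take $O\subseteq\cN$. Let $m$ and $s$ be the mean and standard deviation of $X_O$. Lemma \ref{lem:normal} implies $D+K<m-zs+C_0z^2$. Also $\sum_{j\in O}v_j\le s^2+\eta N\le s^2+1$, so the value of $\sigma$ at $O$ is at most $s+7z$. Hence
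\[
G(O)\le(2C_0+7)z^2-K=-9z^2 .
\]

On the other hand, $G(O\cap A)\ge G(A)>0$. Scale down the coordinates in $O\setminus A$ until the gap is zero. This removes a mean output of at least $9z^2$. By \eqref{eq:price}, it saves at least $\frac{99}{12}\lambda z^2$. Therefore
\[
V(\emptyset)\le c(O)-\tfrac{99}{12}\lambda z^2 .
\]
With \eqref{eq:cW}, we conclude that $c(W)\le c(O)$. This proves (iii), with $C=8(2C_0+16)$.

\emph{Step 7: Computation.} In a given round, consider the linear program that minimizes $c(y)$ subject to prescribed values of $\sum_j\mu_jy_j$ and $\sum_jv_jy_j$. The chosen $x$ is the lexicographically largest optimum of this program for its own two totals. Equivalently, it is the optimum for the costs $c_j-\zeta^j$, with $\zeta$ a positive infinitesimal.

A basis of this program has at most two columns. The perturbed reduced costs of the other columns are nonzero and do not depend on the totals. Their signs fix those coordinates at $0$ or $1$. Hence $x$ lies in one of $O(|\cN|^2)$ explicitly computable faces of the cube, each of dimension at most two.

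The maps $P$ and $\beta(\cdot)$ are defined by first-order formulas over the reals, of fixed size and with rational coefficients. Optimization over one face, including the tie-breaking, is therefore a problem with a fixed number of variables and polynomials of fixed degree. It can be solved exactly, in real algebraic numbers, in polynomial time \cite{BPR}. Only the set $A$ is carried to the next round, so bit lengths do not accumulate.

In \eqref{eq:tau}, we may likewise restrict $x_{-i}$ to these faces for the run without $i$. For each round and face, consider the coefficient vectors obtained with $\beta=\beta(A_k+x)$ at the bid $\hat F_i$. The closure of this set is contained in $\cT_i$ and is defined by a formula of fixed size. Maximizing \eqref{eq:piece} over these polynomially many sets yields a vector of value $\tau_i(\hat F_i)$. This proves (iv).
\end{proof}

\end{document}
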